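# Exact termination of rank-one minimisation under linear constraints

Claude

*Autonomous unpublished manuscript*

The symmetric rank-one recursion allows a convex quadratic in $n$ variables to be minimised exactly over a polyhedron with $n+1$ gradient evaluations, whatever the numerical data. Suppose that a minimiser lies on one of $N$ given faces, each of dimension at most $s$. We show that a randomised choice of steps gives exact termination in $O((s+1)\log(2N)\log^4 n)$ expected evaluations, again independently of conditioning, scaling and degeneracy. We also construct polytopes on which every randomised method needs of order $s\log N/\log\log N$ evaluations. The arithmetic is exact and only gradient evaluations are counted. The remaining work is not polynomially bounded.

## 1. Introduction

Murtagh and Sargent (1970) studied the symmetric rank-one recursion of Davidon (1959) and Broyden (1967) because it accepts steps of any length and direction. Their motive came from constrained minimisation, where each change of active set disturbs a sequence of conjugate directions but leaves the information in a rank-one matrix intact. For a quadratic function, $n$ independent steps determine the Hessian, so $n+1$ gradient evaluations suffice under any known constraints.

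This guarantee gives the exact answer, with a count that does not depend on the data. It takes no advantage of the constraints, however. In large problems the solution often lies on a face of small dimension $s$, as is assumed in the design of the method of Murtagh and Saunders (1978). If that face were known, $s+1$ evaluations would be enough. We ask how many are needed when it is only known to be one of $N$ candidates.

In the worst case, and apart from logarithmic factors in the dimension, the answer is the product $(s+1)\log N$. One consequence is that a convex quadratic programme in standard form, having a solution with $s$ non-zero components, can be solved exactly with $O(s^2\log^5 n)$ expected evaluations. We know of no published bound for this problem which is both independent of the data and sublinear in $n$.

Several earlier results are related. Braverman *et al.* (2020) show that, without constraints, nearly $n$ evaluations are necessary even for randomised methods. Sketching methods exploit constraints in least-squares problems (Pilanci and Wainwright, 2016), but they use a factor of the Hessian, which gradients do not supply, and they give approximate solutions. Amsel *et al.* (2025) eliminate candidates from a finite family by matrix-vector products. Their candidates are matrices, whereas our Hessian is unrestricted.

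The results closest in spirit concern other problems and other oracles. Graur, Jiang and Sidford (2023) give a strongly polynomial method for submodular functions with sparse minimisers, and Maiti *et al.* (2023) find exact equilibria of small support in matrix games. Discarding the candidates that are worse than a random one is a familiar device, used in the latter work. The use of small samples is in the tradition of Clarkson (1995).

The main difficulty here is that the curvatures on different faces may differ by arbitrary factors, and in a gradient difference the large ones conceal the small. Section 4 shows how to choose the steps of the rank-one recursion so as to overcome this.

## 2. The rank-one recursion

Let $K\subset R^n$, $n\ge2$, be a known polyhedron, and let

$$f(x)=\tfrac12x^THx-b^Tx .$$

Here $H$ is positive semi-definite, and $H$ and $b$ are unknown. We assume that $f$ attains its least value $f^*$ on $K$. It then attains a least value on every non-empty face (Frank and Wolfe, 1956).

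A method may evaluate $g(x)=Hx-b$ at points of its choice and perform any exact computation on the results. After the first evaluation, a product $Hp=g(x+p)-g(x)$ costs one evaluation. Differences of function values are determined by the gradients at the two points.

We write $M[d]=d^TMd$ and $\|d\|_M=M[d]^{1/2}$. If $x^*$ is a minimiser, the first-order conditions give

$$\tfrac12H[x-x^*]\le f(x)-f^*,\qquad x\in K. \tag{1}$$

We apply the recursion to the Hessian itself, starting from $B=0$. After a step $p$ we set

$$z=Hp-Bp,\qquad B_+=B+zz^T/p^Tz, \tag{2}$$

with $B_+=B$ if $z=0$.

If $E=H-B$ is positive semi-definite, then $p^Tz=0$ implies $z=0$. Otherwise $H-B_+=E-Epp^TE/E[p]$. This matrix is positive semi-definite by the Schwarz inequality, and it annihilates $p$ and the null space of $E$. Hence the recursion never breaks down, $0\preceq B\preceq B_+\preceq H$, and $Bp=Hp$ for every earlier step $p$. For such a step, a second use of the Schwarz inequality gives

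$$H[p]\,B[d]\ge (p^THd)^2\qquad\text{for all } d. \tag{3}$$

## 3. Conditions for early termination

**Theorem 1:** There is a randomised method with the following property. Suppose that it is given $K$ and a list of $N$ non-empty faces of dimension at most $s$, one of which contains a minimiser of $f$ on $K$. Then with probability one it stops at an exact minimiser, and its expected number of gradient evaluations is at most

$$C(s+1)\log(2N)\log^4n,$$

where $C$ is an absolute constant.

The Hessian may be singular, the minimiser need not be unique, and strict complementarity is not assumed.

**Corollary:** Let $K=\{x\mid x\ge0,\ Ax=a\}$, and suppose that some minimiser has at most $s\ge 1$ non-zero components. Then an exact minimiser can be found with $O(s^2\log^5n)$ expected evaluations, without knowledge of $s$.

As another example, if a convex quadratic on the doubly stochastic $k\times k$ matrices is minimised at a permutation matrix, Theorem 1 gives $O(k\log^5k)$ evaluations in place of about $k^2$.

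One might hope to replace the product in Theorem 1 by the sum $s+\log N$, paying once to identify the face and once to minimise on it. This is impossible.

**Theorem 2:** For any positive integers $k$ and $r$, put

$$s=4k+2,\qquad N=(10r^2)^r,\qquad n=2r(4k+1)+3 .$$

There is a polytope in $R^n$, with a list of $N$ faces of dimension at most $s$, having the following property. For every randomised method making at most $kr$ gradient evaluations, there is a convex quadratic, all of whose minimisers lie on one listed face, for which the method finds a minimiser with probability less than $1/4$.

Here $kr\ge s\ln N/(18\ln\ln N)$ and $n=O(s\log N)$. The two theorems therefore agree on these examples to within a power of $\log(s\log N)$.

Theorem 1 and its corollary are proved in Section 6, and Theorem 2 in Appendix 3. Since $n+1$ evaluations always suffice, we may assume in proving Theorem 1 that $s<n$, that $\ln N<n$, and that $n$ exceeds a suitable absolute constant.

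## 4. Estimation of curvature

We want $H\preceq n^{O(1)}B$ on most of a given family of subspaces, at a cost independent of $H$. We begin with single directions.

**Lemma 1:** Let $d_1,\ldots,d_m$ be given, with $m\ge2$. Let $0<\delta<1$ and $P=(100m^3)^6$. One can choose $O(\log^2m\,\log(m/\delta))$ steps so that, with probability at least $1-\delta$, the resulting matrix satisfies $H[d_j]\le P\,B[d_j]$ for every $j$.

The proof is in Appendix 1. Our lists are too long for this lemma to be applied directly, so we apply it to a sample. We also need to recognise the directions for which it has succeeded.

**Lemma 2:** Given any finite list of vectors, $O(\log^3n)$ steps suffice to mark some of them as *certified*, so that the following holds with probability at least $1-2n^{-5}$. At most a fraction $1/(100n^3)$ of the list is uncertified, and every certified $d$ satisfies $H[d]\le P_1B[d]$. Here $P_1=n^{O(1)}$ is known.

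*Proof:* Draw $n^6$ members of the list independently and uniformly, and add the $n$ coordinate vectors. Apply Lemma 1 to these $m$ vectors $d_i$, with $\delta=n^{-5}$. With the resulting $B$ define the quadratic form

$$Q[d]=\min\Big\{\sum_i\alpha_i^2B[d_i]\ \Big|\ \sum_i\alpha_id_i=d\Big\}.$$

Certify $d$ if $Q[d]\le B[d]$. When Lemma 1 succeeds we have $H[d]\le m\sum\alpha_i^2H[d_i]$ for every representation of $d$, and hence $H[d]\le mP\,Q[d]$. We may therefore take $P_1=mP$.

Every sampled vector is certified. The uncertified vectors thus lie in a set $\{d\mid M[d]>0\}$, with $M$ symmetric, which misses the sample. Such sets form a class of Vapnik–Chervonenkis dimension at most $n^2$.

The $\epsilon$-net theorem (Blumer *et al.*, 1989) states that, for a class of dimension $v$, a sample of size $O(\epsilon^{-1}(v\log(1/\epsilon)+\log(1/\delta)))$ meets every member of probability greater than $\epsilon$, except with probability $\delta$. Our sample is large enough for $\epsilon=1/(100n^3)$. Q.E.D.

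**Lemma 3:** Given any finite list of subspaces of dimension at most $k\le n$, $O(k\log^4n)$ steps suffice to mark some of them as certified, so that the following holds with probability $1-O(n^{-3})$. At least nine tenths of the list is certified, and on every certified subspace

$$B\preceq H\preceq\Gamma B,\qquad \Gamma=(9nP_1)^2. \tag{4}$$

*Proof:* Fix an ordered basis of each subspace $L$, and let $L_i$ be the span of its first $i$ members. A *sweep* consists of the following operations.

(i) By the Gram–Schmidt process without normalisation, find $e_i\in L_i\setminus L_{i-1}$ which is $B$-orthogonal to $L_{i-1}$. This is possible also when $B$ is singular.

(ii) Apply Lemma 2 to all these vectors together, obtaining a new matrix $B'$.

(iii) Drop every subspace which has an uncertified vector.

We make $k+\lceil4k\ln k\rceil\le10n^2$ sweeps and certify the subspaces which remain. Suppose that Lemma 2 succeeds each time. Each sweep then drops at most a fraction $1/(100n^2)$ of the subspaces, so nine tenths remain. Let $L$ be one of them.

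We first show that after sweep $i\le\dim L$ we have $\|u\|_H\le(3\sqrt{P_1})^i\|u\|_B$ on $L_i$. Let $\gamma\ge1$ be the constant for $i-1$, and write $u=l+\alpha e_i$ with $l\in L_{i-1}$. By orthogonality,

$$\|l\|_H\le\gamma\|l\|_B\le\gamma\|u\|_B\le\gamma\|u\|_{B'}.$$

Since $e_i$ is certified,

$$\|\alpha e_i\|_H\le\sqrt{P_1}\,\|u-l\|_{B'}\le\sqrt{P_1}(1+\gamma)\|u\|_{B'}.$$

Adding the two inequalities completes the induction.

After $k$ sweeps, therefore, $B$ and $H$ have the same null space in $L$. Pass to the quotient by this space, which we may suppose non-zero. Let $\lambda_i\ge1$ be the eigenvalues of $H$ relative to $B$, and put $\Theta=\sum\ln\lambda_i$ and $h=\ln(9nP_1)$. At this stage $\Theta\le k^2h$.

In any later sweep the non-null $e_i$ can be scaled to form a $B$-orthonormal basis of the quotient. If $\mu_i\ge1$ are the eigenvalues of $B'$ relative to $B$, then

$$\lambda_{\max}\le\sum H[e_i]\le P_1\sum B'[e_i]\le kP_1\mu_{\max}.$$

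Consequently

$$\Theta'=\Theta-\sum\ln\mu_i\le\Theta-\ln\lambda_{\max}+h .$$

So long as $\ln\lambda_{\max}>2h$, we have both $\Theta>2h$ and $\Theta'\le(1-1/(2k))\Theta$. This cannot still be so after $\lceil4k\ln k\rceil$ further sweeps. Since $\lambda_{\max}$ never increases, (4) follows. Q.E.D.

## 5. Descent towards a set of trial points

The factor $\Gamma$ in (4) is too large for the least values of $f$ on two faces to be compared directly. The next procedure reduces the error by enough to absorb it.

Its data are a point $x_0\in K$, a finite list $V$ of trial points in $K$, and numbers $\eta,w>0$. At the current point $x$ we define the *slack* of $v\in V$ by

$$\rho_v=f(x)-\max_{x'}\{f(x')+g(x')^T(v-x')\},$$

where $x'$ runs over the iterates so far, including $x$. By convexity,

$$f(x)-f(v)\le\rho_v\le g(x)^T(x-v). \tag{5}$$

Put $\kappa=12(14\ln n)^{3/2}$.

**Algorithm 1** (Descent with deletion)

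(i) Delete from $V$ every point with $\rho_v\le\eta$. If at most $w$ points remain, stop.

(ii) Let $p$ be the mean of the vectors $v-x$, and $t$ the mean slack. If $H[p]\le16\kappa t$, replace $x$ by $x+p/(16\kappa)$ and return to (i).

(iii) Otherwise take independent standard normal numbers $\xi_v$, and compute

$$q=H\sum_v\xi_v(v-x),\qquad \tau=\Big(\sum_v\big(q^T(v-x)\big)^2\Big)^{1/2}.$$

Delete every $v$ with $(q^T(v-x))^2>\kappa\tau\rho_v$, and return to (i).

Step (ii) is of the conditional-gradient type (Frank and Wolfe, 1956). Step (iii) resembles the filters used in robust estimation (Diakonikolas *et al.*, 2016).

**Lemma 4:** Suppose that initially $V$ has $W_0>w$ members, all satisfying $\rho_v\le R$ and $H[v-x_0]\le R$, where $R\ge\eta$. Put $J=\ln(nRW_0/(\eta w))$. Then with probability at least $1-n^{-5}$, Algorithm 1 stops within $O(\kappa J)$ evaluations.

If moreover $v^*$ is a fixed member of $V$ with $f(v^*)\le f^*+\eta$, then with probability $1-O(Jn^{-5})$ either $v^*$ is never deleted or the final point satisfies $f(x)\le f^*+2\eta$.

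The proof is in Appendix 2. The count in Lemma 4 grows without limit as $\eta\to0$, so the lemma cannot by itself give termination. We shall use it only with $R/\eta=n^{O(1)}$.

## 6. The terminating algorithm

Let $\mathcal F$ be the set of faces not yet discarded, initially the whole list. One round is as follows.

**Algorithm 2** (Elimination of faces)

(i) Choose $F_0\in\mathcal F$ uniformly. Determine $f$ on its affine hull with at most $s+1$ evaluations, and find a minimiser $x_0$ on $F_0$. Put $g_0=g(x_0)$. If $g_0^T(v-x_0)\ge0$ for all $v\in K$, stop.

(ii) Apply Lemma 3 to the subspaces $\operatorname{span}(F-x_0)$, $F\in\mathcal F$. With the resulting $B$, let

$$D=\sup\big\{\alpha g_0^T(x_0-v)-\tfrac12\alpha^2B[v-x_0]\big\},$$

taken over $0\le\alpha\le1$ and all $v$ in certified faces. If $D=0$, discard the certified faces and end the round.

(iii) With the same $B$, define the seminorm

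$$\nu(d)=\max\big\{\|d\|_B/\sqrt{2D},\ |g_0^Td|/(2D)\big\}.$$

For each certified face $F$, choose a maximal subset of $\{v\in F\mid\nu(v-x_0)\le1\}$ whose points are more than $\epsilon=1/(20\Gamma^3)$ apart in $\nu$. Let $V$ be the list of all these points, each labelled with its face.

(iv) Run Algorithm 1 from $x_0$, with $\eta=D/(4\Gamma^2)$ and $w=|\mathcal F|/10$. Call the final point $x_1$.

(v) Apply Lemma 3 to the subspaces $\operatorname{span}(F-x_1)$, $F\in\mathcal F$. Discard each face $F$ which was certified both times, has no trial point left, and satisfies

$$f(x_1)+g(x_1)^T(v-x_1)+\tfrac12\Gamma B[v-x_1]\ge f(x_0)\quad\text{for all }v\in F. \tag{6}$$

*Proof of Theorem 1:* The test in (i) is necessary and sufficient for optimality, so the algorithm can stop only at a minimiser. Fix a listed face $F^*$ containing a minimiser $x^*$. Consider a round which begins with $F^*\in\mathcal F$ and does not stop, so that $\Delta=f(x_0)-f^*>0$. Suppose for the present that none of the exceptional events in Lemmas 3 and 4 occurs.

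*The scale of the error.* Let $v$ lie in a certified face. By (4), the feasible step $(\alpha/\Gamma)(v-x_0)$ reduces $f$ by at least $1/\Gamma$ times the expression defining $D$. If $F^*$ is certified, we may also take $v=x^*$ and $\alpha=1$ in that expression and use $B\preceq H$. Thus

$$D\le\Gamma\Delta,\qquad\text{and}\qquad \Delta\le D\ \text{ if }F^*\text{ is certified in (ii).} \tag{7}$$

In particular $D$ is finite, and $F^*$ is not discarded in (ii).

*The cost of a round.* The usual comparison of volumes shows that each face contributes at most $(3/\epsilon)^{s+1}$ trial points. Unless Algorithm 1 stops at once, Lemma 4 applies with $R=2\Gamma D$. We have $R/\eta=8\Gamma^3$ and $W_0/w\le10(60\Gamma^3)^{s+1}$, so $J=O((s+1)\log n)$. The whole round therefore costs $O((s+1)\log^4n)$ evaluations.

*The face $F^*$ is retained.* We may suppose that $F^*$ was certified both times and has no trial point left. By (1) and (7),

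$$H[x^*-x_0]\le2D,\qquad 0\le g_0^T(x_0-x^*)=\Delta+\tfrac12H[x^*-x_0]\le2D .$$

Hence $\nu(x^*-x_0)\le1$, and $F^*$ had a trial point $v^*=x^*+e$ with $\nu(e)\le\epsilon$. For this point

$$f(v^*)-f^*=g_0^Te+(x^*-x_0)^THe+\tfrac12H[e]\le2D\epsilon+2\sqrt\Gamma D\epsilon+\Gamma D\epsilon^2\le5\Gamma D\epsilon=\eta .$$

Since $v^*$ was deleted, Lemma 4 gives $f(x_1)\le f^*+2\eta$. By convexity and (1), the left side of (6) at $v=x^*$ is at most

$$f^*+2\Gamma\eta=f^*+D/(2\Gamma)<f^*+\Delta=f(x_0).$$

Thus (6) fails for $F^*$.

*Many faces are discarded.* At most $3|\mathcal F|/10$ faces are uncertified on one of the two occasions or have a trial point left. On every other face the left side of (6) is an upper bound for $f(v)$. Such a face survives only if its least value is strictly below that of $F_0$. Since $F_0$ is uniform, the expected number of faces with this property is at most $|\mathcal F|/2$.

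Let $X_j$ be the number of faces after $j$ rounds, but put $X_j=0$ if the algorithm has stopped or an exceptional event has occurred. We have shown that $E X_{j+1}\le\frac45EX_j$, and that $X_j\ge1$ in all other cases.

An *attempt* consists of $\lceil5\ln(20N)\rceil$ rounds. At its end $X_j\ge1$ with probability at most $1/20$. There are $O(n)$ rounds, so the exceptional events have total probability $O(n^{-2})$, which is below $1/20$.

We abandon an attempt if it exceeds the number of evaluations established above, or if a step is undefined. Each attempt then costs $O((s+1)\log(2N)\log^4n)$ evaluations and succeeds with probability at least $9/10$. Repeating attempts, each from the full list, proves the theorem. Q.E.D.

*Proof of the Corollary:* For $s'=1,2,4,\ldots$ make one attempt, using the non-empty faces obtained by allowing only $s'$ specified components to be non-zero. There are at most $n^{s'}$ of these, each of dimension at most $s'$, so the attempt costs $O(s'^2\log^5n)$. Skip the attempt if the list is empty, and use $n+1$ evaluations instead once $s'\ln n\ge n$.

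When $s'\ge s$ each attempt fails with probability at most $1/10$, while the bound on the cost grows by a factor of four. The expected total is therefore $O(s^2\log^5n)$. Q.E.D.

## 7. Conclusions

The freedom to choose the steps of the rank-one recursion makes exact termination possible long before the Hessian has been determined. In the worst case over polyhedra and lists of faces, the cost is governed by the product of the dimension of the faces and the logarithm of their number. Theorem 2 shows that, up to logarithmic factors, one may have to pay for a complete minimisation on a face for each binary digit of the answer.

These results concern the information carried by gradients. Algorithm 2 enumerates faces and trial points, and it is not proposed for practical computation. Rounding errors and non-quadratic functions have not been treated. The polytope of Theorem 2 is specially constructed, and we have not determined whether the factor $s^2$ in the Corollary is necessary for exact termination.

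## Appendix 1

### Proof of Lemma 1

In this appendix all coefficients $\xi_k,\xi_k'$ are fresh independent numbers, uniform on $[-1,1]$. By conditioning on all terms but the one with the largest coefficient, we have for any real $c_k$

$$\Pr\Big\{\Big|\sum\xi_kc_k\Big|<\beta\max|c_k|\Big\}\le\beta. \tag{1.1}$$

First take the step $\sum\xi_kd_k$. By (3), almost surely $B[d_j]>0$ whenever $H[d_j]>0$. The vectors with $B[d_j]=0$ may therefore be set aside.

Put $\beta=1/(100m^2)$, so that $\sqrt P=(m/\beta)^3$. A *cycle* begins by scaling the vectors so that $B[d_j]=1$. Then for each rate $\pi=2^{-i}$, $1\le i\le\lceil\log_2m\rceil+1$, we do the following.

(i) Form a set $S_\pi$ containing each index independently with probability $\pi$.

(ii) Take the step $p=\sum_{k\in S_\pi}\xi_kd_k$, and put $U_k=|d_k^THp|/\beta$ for $k\in S_\pi$. These numbers are almost surely positive.

(iii) Take the step $p'=\sum_{k\in S_\pi}\xi'_kd_k/\sqrt{U_k}$.

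The analysis counts edges of a graph, sampling vertices at rates inversely proportional to their degrees as in Luby (1986). The graph is not known to the method.

Write $G_{jk}=d_j^THd_k$, and call $k$ *unresolved* if $G_{kk}>P\,B[d_k]$. From each unresolved $k$ draw an edge to every $j$ for which

$$G_{jk}^2/G_{kk}>P\,B[d_j]. \tag{1.2}$$

We call the left side the *value* of the edge. Every unresolved index has a loop, and by the Schwarz inequality every edge ends at an unresolved index. Condition (1.2) is unaffected by scaling and $B$ only increases, so no edge is ever created.

Let $u$ be the number of unresolved indices and $n_k$ the number of edges leaving $k$. Put

$$\Pi=\sum_{k\text{ unresolved}}\Big(1+\frac12+\cdots+\frac1{n_k}\Big)\le u(1+\ln m).$$

Give each edge leaving $k$ the *weight* $1/n_k$. The total weight is $u$, and the removal of edges reduces $\Pi$ by at least their weight.

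Call the cycle *regular* if, at every rate and for every $j$,

$$|d_j^THp|\ge\beta\max_{k\in S_\pi}|G_{jk}|,\qquad |d_j^THp'|\ge\beta\max_{k\in S_\pi}|G_{jk}|/\sqrt{U_k}.$$

There are at most $m$ rates, so by (1.1) this fails with probability at most $2m^2\beta=1/50$. In a regular cycle $U_k\ge G_{kk}$, and hence $\|p'\|_H\le m$.

For unresolved $k$, let $\pi_k$ be the rate with $1/(4n_k)<\pi_k\le1/(2n_k)$. Call $k$ *picked* if $k\in S_{\pi_k}$. Call it *isolated* if in addition no other endpoint of an edge from $k$ is in that set.

Suppose that $k$ is isolated. Since $G_{kk}\ge1$, each other member $j$ of the set satisfies $|G_{jk}|\le\sqrt{PG_{kk}}\le\sqrt P\,G_{kk}$. Hence $U_k\le m\sqrt P\,G_{kk}/\beta$. If the cycle is regular, (3) applied to $p'$ shows that at its end

$$B[d_j]\ge\frac{\beta^2G_{jk}^2}{m^2U_k}\ge\frac{G_{jk}^2}{P\,G_{kk}}\qquad\text{for every }j.$$

Thus an edge from $k$ to $j$ disappears, together with every edge into $j$ of no greater value.

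Fix $j$ and order its incoming edges by decreasing value. Let $c_i$ be the total weight of the first $i$ of them. Say that the $i$th edge is *hit* if one of the first $i$ edges starts at an isolated index.

At least one of these $i$ indices is picked with probability at least $1-e^{-c_i/4}$. Given that $k$ is the first one picked, each other index belongs to $S_{\pi_k}$ with probability at most $\pi_k$. So $k$ is isolated with conditional probability at least $1/2$.

If $w_j$ is the total weight entering $j$, the expected weight of the edges into $j$ which are hit is therefore at least

$$\sum_i(c_i-c_{i-1})\tfrac12(1-e^{-c_i/4})\ge\chi(w_j),\qquad \chi(w)=\tfrac12\int_0^w(1-e^{-t/4})\,dt .$$

The function $\chi$ is convex, and the $w_j$ have mean one over the $u$ unresolved indices. The expected weight hit is thus at least $u\chi(1)>0.057u$. Irregular cycles account for at most $0.02u$ of this. It follows that the new value $\Pi'$ satisfies

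$$E\,\Pi'\le\Pi-\frac u{30}\le\Big(1-\frac1{30(1+\ln m)}\Big)\Pi .$$

Initially $\Pi\le m^2$, and $\Pi\ge1$ while any index is unresolved. By Markov's inequality $O(\log m\,\log(m/\delta))$ cycles suffice. Each takes $O(\log m)$ steps. Q.E.D.

## Appendix 2

### Proof of Lemma 4

Write $W=|V|$ and $M=\sum\rho_v$. Whenever step (ii) is reached, $W>w$ and $M>\eta w$.

*The number of moves.* By (5), $g(x)^Tp\le-t$. A move in step (ii) stays in $K$, and it reduces $f$, and hence every slack, by at least $t/(32\kappa)$. After the deletions which follow, either $W$ has been halved, or $M$ has fallen by at least $(W/2)\,t/(32\kappa)=M/(64\kappa)$.

Neither $M$ nor $W$ ever increases, so each move multiplies $MW$ by at most $1-1/(64\kappa)$. Since $MW\le RW_0^2$ when step (ii) is first reached, there are $O(\kappa J)$ moves.

*The number of random steps.* Let

$$G_{uv}=(u-x)^TH(v-x),\qquad S=\sum_v(v-x)(v-x)^T .$$

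Let $\Phi$ be the Frobenius norm of $G$, which equals that of $H^{1/2}SH^{1/2}$. Both the deletion of a point and a move of $x$ towards the mean decrease $S$ in the semi-definite order, so $\Phi$ never increases. Initially $\Phi\le\operatorname{trace}G\le RW_0$.

Since $W^2H[p]=\sum_{u,v}G_{uv}\le W\Phi$, step (iii) is reached only when

$$\Phi>16\kappa M. \tag{2.1}$$

In that step $q^T(v-x)$ is normal with mean zero and variance $r_v^2=\sum_uG_{uv}^2$. Moreover $E\tau^2=\sum r_v^2=\Phi^2$.

The points with $r_v^2>\Phi^2\rho_v/(2M)$ contribute at least half of $\sum r_v^2$, and by (2.1) each of them satisfies $r_v^2>8\kappa\Phi\rho_v$. For any one such point, with probability at least $0.61-0.25>1/3$ we have both $|q^T(v-x)|\ge r_v/2$ and $\tau\le2\Phi$. The point is then deleted.

The new $\Phi^2$ is at most the sum of $r_v^2$ over the surviving points, so its expectation is at most $\frac56\Phi^2$. By (2.1), step (iii) is performed more than $j$ times with probability at most $(5/6)^j(RW_0/(\eta w))^2$. For $j=\lceil30J\rceil$ this is at most $n^{-5}$. The first assertion follows.

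*The point $v^*$.* By (5), $f(x)-f^*\le\rho_{v^*}+\eta$. If $v^*$ is deleted in step (i), then $f(x)\le f^*+2\eta$, and this remains true afterwards.

In step (iii) we have $\rho_{v^*}>\eta$. Applying (1) to $x$ and to $v^*$ gives

$$H[v^*-x]\le(2+\sqrt2)^2\rho_{v^*}\le12\rho_{v^*}.$$

Let $\lambda_1,\ldots,\lambda_n$ be the eigenvalues of $H^{1/2}SH^{1/2}$. In the corresponding coordinates,

$$\tau^2=\sum\lambda_i^2\zeta_i^2,\qquad q^T(v^*-x)=\sum a_i\sqrt{\lambda_i}\,\zeta_i,\qquad\sum a_i^2=H[v^*-x],$$

where the $\zeta_i$ are independent standard normal variables.

Put $L=7\ln n$. Except with probability $2ne^{-L}$, all $|\zeta_i|\le\sqrt{2L}$. Since $\lambda_i|\zeta_i|\le\tau$, we then have

$$\sum a_i^2\lambda_i\zeta_i^2\le12\rho_{v^*}\tau\sqrt{2L}.$$

Given the $|\zeta_i|$, their signs are independent and symmetric. Hoeffding's inequality shows that $(q^T(v^*-x))^2\le2L\sum a_i^2\lambda_i\zeta_i^2$, except with probability $2e^{-L}$. Together these bounds give $(q^T(v^*-x))^2\le\kappa\tau\rho_{v^*}$.

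Each performance of step (iii) therefore deletes $v^*$ with probability at most $4ne^{-L}\le n^{-5}$. Summing over the first $\lceil30J\rceil$ of them proves the second assertion. Q.E.D.

## Appendix 3

### Proof of Theorem 2

The faces will be indexed by a real parameter whose digits lie at very widely separated scales. We show that about $k$ evaluations are needed to pass from one scale to the next. The argument has some affinity with the bounds on orders of convergence of Brent, Winograd and Wolfe (1973). The conditioning of a random matrix on adaptive products follows Simchowitz, El Alaoui and Recht (2018) and Braverman *et al.* (2020).

The notation is independent of the preceding appendices. We write $|\cdot|$ for the Euclidean norm, and $c,C$ for positive constants depending only on $k$ and $r$. Put

$$d=4k+1,\qquad M=10r^2,\qquad\delta=1/(100kr).$$

**The polytope.** For $0\le\tau\le1$ define the $2rd\times d$ matrix

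$$U(\tau)=(1,\tau,\ldots,\tau^{2r-1})^T\otimes I_d,$$

and let $U'(\tau)$ be its derivative. Positive numbers $\epsilon_t\le\epsilon_{t-1}/(2M)$, with $\epsilon_0=1$, will be chosen below. Let

$$\mathcal T=\Big\{\sum_{t=1}^ra_t\epsilon_t\ \Big|\ a_t\in\{0,\ldots,M-1\}\Big\}.$$

The terms after the $t$th contribute at most $\epsilon_t/2$.

Let $\mathcal U$ be a sufficiently fine finite subset of the unit ball of $R^d$, and let $K$ be the convex hull of the points

$$X(\tau,u)=(U(\tau)u,\ \tau,\ \tau^2,\ |u|^2),\qquad\tau\in\mathcal T,\ u\in\mathcal U .$$

Denote the coordinates by $(x,y_1,y_2,y_3)$. For $\tau\in\mathcal T$, the inequality $y_2-2\tau y_1+\tau^2\ge0$ exposes a face $F_\tau$ of dimension at most $d+1$, on which $y_1=\tau$. These $M^r$ faces form the list.

**The functions.** Let $G$ be a random symmetric matrix of order $2rd$, with density proportional to $\exp(-\operatorname{trace}G^2/4)$. Choose $h$ so that $\Pr\{\|G\|>h\}\le\delta$, and put

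$$f(x,y)=\tfrac12x^T(hI+G)x-x_1+\tfrac12\Lambda(y_2+y_3)-\beta y_1 .$$

Here $\Lambda\ge\max(1,4rh)$ is a sufficiently large constant. With $U=U(\tau)$ and $U'=U'(\tau)$ define

$$A=\Lambda I+U^T(hI+G)U,\qquad u(\tau)=A^{-1}e_1,$$

$$\psi(\tau)=\Lambda\tau+u(\tau)^TU'^T(hI+G)Uu(\tau).$$

When $\|G\|\le h$, we have $\Lambda I\preceq A\preceq2\Lambda I$, and $\psi$ has Lipschitz constant at most $C$. Also $|\psi|\le R-1$ for a constant $R$.

Choose $\tau^*\in\mathcal T$ uniformly, and set

$$\beta=\psi(\tau^*)+\eta\zeta ,$$

where $\zeta$ is standard normal and $G,\tau^*,\zeta$ are independent. We write $\Pr_\eta$ for this law. Call an instance *valid* if $\|G\|\le h$ and $|\eta\zeta|\le\epsilon_r/4$.

We claim that in a valid instance, for which $f$ is clearly convex, all minimisers lie in $F_{\tau^*}$. Put $u^*=u(\tau^*)$ and $X^*=X(\tau^*,u^*)$. The scalar product of $\nabla f(X^*)$ with $X(\tau,u)$ is

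$$\ell(\tau,u)=\bar g^TU(\tau)u+\tfrac12\Lambda(\tau^2+|u|^2)-\beta\tau,\qquad \bar g=(hI+G)U(\tau^*)u^*-e_1 .$$

At $(\tau^*,u^*)$ its derivative in $u$ is zero, and its derivative in $\tau$ is $\psi(\tau^*)-\beta$. The vector $\bar g$ is bounded independently of $\Lambda$. For large $\Lambda$ the Hessian of $\ell$ is therefore at least $2I$ for $0\le\tau\le1$, $|u|\le1$.

Distinct members of $\mathcal T$ are at least $\epsilon_r/2$ apart. It follows that, for $\tau\in\mathcal T$ and $|u|\le1$,

$$\ell(\tau,u)-\ell(\tau^*,u^*)\ge\tfrac12(\tau-\tau^*)^2. \tag{3.1}$$

Let $\hat X$ minimise $f$ on $K$. As $\mathcal U$ is refined, $f(\hat X)\le f(X^*)+o(1)$, uniformly over valid instances. By (3.1) the linear term in the expansion of $f(\hat X)$ about $X^*$ is non-negative. The quadratic term is therefore $o(1)$, and $\nabla f(\hat X)=\nabla f(X^*)+o(1)$.

For sufficiently fine $\mathcal U$, (3.1) now shows that the linear function defined by $\nabla f(\hat X)$ is smaller at some point of $F_{\tau^*}$ than at every $X(\tau,u)$ with $\tau\ne\tau^*$. Since $\hat X$ minimises this linear function on $K$, it lies in $F_{\tau^*}$.

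It is thus enough to bound the probability that a deterministic method finds $\tau^*$. We give it $\beta$ at the outset, so that each evaluation amounts to one product with $G$. Let $Z_i$ be the span of the first $i$ vectors multiplied, and $P_i$ the orthogonal projector on $Z_i^\perp$.

**The remaining uncertainty.** Fix numbers $\tau$ and $\beta$, and run the method with this $\beta$ and an independent $G$. By orthogonal invariance and induction on $i$, the compression of $G$ to $Z_i^\perp$, given the first $i$ answers, is again a Gaussian matrix of the same type.

If we also condition on $A$, we fix $u=u(\tau)$ and the compression of $G$ to the range of $P_iU$. The quantity $\psi(\tau)$ is then normal, with some mean $\mu_i$ and with standard deviation

$$s_i=\operatorname{dist}(Uu,Z_i)\cdot\operatorname{dist}(U'u,\ Z_i+\operatorname{range}U). \tag{3.2}$$

Let $\phi_\sigma$ be the centred normal density of standard deviation $\sigma$. Under $\Pr_\eta$ with $\eta>0$, the density of $\beta$ given $\tau^*=\tau$ and $G$ is $\phi_\eta(\beta-\psi(\tau))$. Let $\mathcal E$ be any event determined by $\tau^*$, $\beta$, $A$ and the first $i$ answers. Taking conditional expectations for each fixed $\tau$ and $\beta$ gives

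$$\Pr{}_\eta(\mathcal E)=\frac1N\sum_{\tau\in\mathcal T}\int E\Big[1_{\mathcal E}\,\phi_{\sqrt{s_i^2+\eta^2}}(\beta-\mu_i)\Big]d\beta. \tag{3.3}$$

The expectation on the right refers to the run with independent $G$.

Define the *$\theta$-defect* of $(\tau,Z_i)$ as the number of singular values of $P_i[U\ \ U']$ which are less than $\theta$. One further product increases it by at most one. We need three estimates.

**(a) Few parameters have a large defect.** *For each $\epsilon>0$ there is a $\theta>0$ such that, if $i\le kr$, no $r$ points of $[0,1]$ at mutual distances at least $\epsilon/2$ can all have $\theta$-defect greater than $k$.*

For such points $\tau_j$, put $V_j=[U(\tau_j)\ \ U'(\tau_j)]$. The square matrix $[V_1\cdots V_r]$ is non-singular by Hermite interpolation. By compactness its least singular value is at least some $\lambda(\epsilon)>0$. Take $\theta<\lambda(\epsilon)/\sqrt r$.

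If all the defects exceed $k$, then for each $j$ there is a subspace of dimension $k+1$ on which $|P_iV_jz_j|\le\theta|z_j|$. Since $r(k+1)>\dim Z_i$, some non-zero choice $z=(z_j)$ from these subspaces makes $\sum V_jz_j$ orthogonal to $Z_i$. Then $|\sum V_jz_j|\le\theta\sqrt r\,|z|$, a contradiction.

**(b) One product is unlikely to remove the uncertainty.** Let $\Omega$ be the event that $|\beta|\le R$ and that $\Lambda I\preceq A\preceq2\Lambda I$ at $\tau^*$. *For all positive $\eta,\sigma,\sigma',\theta$,*

$$\Pr{}_\eta\{\Omega,\ s_i\ge\sigma,\ s_{i+1}<\sigma',\ (\tau^*,Z_{i+1})\text{ has }\theta\text{-defect}\le2k\}\le\frac{C\sqrt{\sigma'}}{\sigma^2\theta^2}. \tag{3.4}$$

The space $Z_{i+1}$ is determined by $\beta$ and the first $i$ answers, so (3.3) applies. On this event the density in (3.3) is at most $1/\sigma$, and $\beta$ is bounded. It is therefore enough to prove the bound $C\sqrt{\sigma'}/(\sigma\theta^2)$ for fixed $\tau,\beta$ and independent $G$.

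Condition on the first $i$ answers, and put $T=P_iU$. Then $A$ is distributed as $A_0+T^T\tilde GT$, where $A_0$ is fixed and $\tilde G$ is a fresh copy of $G$. By (3.2), the event implies $|Tu|\ge c\sigma$. It also implies $|Qu|<\sqrt{\sigma'}$ for one of two fixed matrices $Q$. These are $P_{i+1}U$, and the projection of $U'$ orthogonal to $Z_{i+1}+\operatorname{range}U$.

The matrix $T$ and both choices of $Q$ have at most $2k$ singular values below $\theta$. For $P_{i+1}U$ and $T$ this follows at once from the bound on the defect. For the other choice, write $Qv=P_{i+1}(Uv'+U'v)$ with $v'$ linear in $v$. A subspace on which $|Qv|<\theta|v|$ then gives a subspace of pairs $(v',v)$, of the same dimension, which counts towards the defect.

Since $2(d-2k)>d$, two subspaces of $R^d$ of dimension $d-2k$ have a common non-zero vector. Hence on the event

$$\|QA^{-1}T^T\|\ge\theta^2/(2\Lambda).$$

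Fix $Q$. Take an independent uniform unit vector $\omega$, and put $w=T^T\omega$. Whenever the event holds, with probability at least $1/2$ over $\omega$ we have

$$|Qu|<\sqrt{\sigma'},\qquad|w^Tu|\ge c\sigma,\qquad|QA^{-1}w|\ge c\theta^2. \tag{3.5}$$

Now fix $\omega$ and $\tilde G-t\omega\omega^T$, where $t=\omega^T\tilde G\omega$. The variable $t$ is still normal with variance $2$, and $A=A_t$ depends on it only through the term $tww^T$. For two values of $t$,

$$u_t-u_{t'}=(t'-t)(w^Tu_t)A_{t'}^{-1}w .$$

If both satisfy (3.5), multiplication by $Q$ gives $|t-t'|\le C\sqrt{\sigma'}/(\sigma\theta^2)$. This bounds the probability of (3.5), and (3.4) follows.

**(c) A sufficiently small digit is concealed.** *Given $\sigma>0$, the following holds for all sufficiently small $\epsilon_t$ and all $0<\eta\le\sigma$. If a set $\mathcal B$ of at most $r$ digits is determined by $a_1,\ldots,a_{t-1}$, $\beta$ and the first $i$ answers, then*

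$$\Pr{}_\eta\{s_i\ge\sigma,\ a_t\in\mathcal B\}\le\sqrt2\,(r/M+2\delta). \tag{3.6}$$

When $s_i\ge\sigma\ge\eta$ we have $\phi_{\sqrt{s_i^2+\eta^2}}\le\sqrt2\,\phi_{\sqrt{s_i^2+\sigma^2}}$ everywhere. By (3.3), the left side of (3.6) is at most $\sqrt2\Pr_\sigma\{a_t\in\mathcal B\}$.

In the law $\Pr_\sigma$, replace $\psi(\tau^*)$ by $\psi(\tau^\circ)$, where $\tau^\circ=\sum_{j<t}a_j\epsilon_j$. This changes the joint law of $(\tau^*,G,\beta)$ by at most $\delta+CM\epsilon_t/\sigma$ in total variation, which is at most $2\delta$ for small $\epsilon_t$. After the replacement $a_t$ is independent of $\mathcal B$, and (3.6) follows.

**Choice of the scales.** Let $\theta_0>0$ be a lower bound for the singular values of $[U\ \ U']$ on $[0,1]$. Put $\sigma_0=\theta_0^2/(4\Lambda^2)$, so that $s_0\ge\sigma_0$ on $\Omega$. For $t=1,\ldots,r$ in turn, make the following choices.

(i) For $(t-1)k\le i<tk$, choose $\sigma_{i+1}>0$ so that the right side of (3.4) is at most $\delta$ when $(\sigma,\sigma',\theta)=(\sigma_i,\sigma_{i+1},\theta_{t-1})$.

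(ii) Choose $\epsilon_t$ small enough for (c) with $\sigma=\sigma_{tk}$.

(iii) Choose $\theta_t$ from (a) with $\epsilon=\epsilon_t$.

All the estimates are uniform in $\tau$ and in the method, so no choice depends on a later one. Finally choose $\eta>0$ below every $\sigma_i$, and so small that the instance is valid with probability at least $1-2\delta$. Then choose $\mathcal U$. Validity implies $\Omega$.

Let $\mathcal A_i$ be the event $s_i\ge\sigma_i$. Let $\mathcal D_t$ be the event that $(\tau^*,Z_{tk})$ has $\theta_t$-defect at most $k$. Both $\mathcal A_0$ and $\mathcal D_0$ hold on $\Omega$.

On $\mathcal D_t$ the $\theta_t$-defect stays at most $2k$ during the next $k$ products. By (b), for each of these products the probability that $\Omega$, $\mathcal D_t$ and $\mathcal A_i$ hold while $\mathcal A_{i+1}$ fails is at most $\delta$.

For $1\le t<r$, let $\mathcal B$ consist of the digits $a$ for which some point of the interval

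$$[\tau^\circ+a\epsilon_t,\ \tau^\circ+(a+\tfrac12)\epsilon_t]$$

has $\theta_t$-defect greater than $k$ with respect to $Z_{tk}$. By (a) there are fewer than $r$ such digits. Hence (3.6) bounds the probability that $\mathcal A_{tk}$ holds and $\mathcal D_t$ fails.

For $t=r$, let $\mathcal B$ consist of the last digit of the value of $y_1$ returned by the method, if that value is in $\mathcal T$. Then (3.6) bounds the probability that $\mathcal A_{rk}$ holds and the method finds $\tau^*$.

Adding these bounds, we see that the method finds $\tau^*$ with probability at most

$$2\delta+kr\delta+\sqrt2\,r(r/M+2\delta)<0.21 .$$

By averaging, the same bound holds for a randomised method. Valid instances have probability at least $0.98$, so on one of them the probability of success is less than $1/4$. Q.E.D.
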